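\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uX}{\underline X}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}
\title{Global Convergence of Sequential Policy Updates for\\ Zero-Sum Dynamic Games beyond the Linear Quadratic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the projection-free leader-follower algorithms of Bu, Ratliff and Mesbahi from linear quadratic (LQ) games to undiscounted nonlinear zero-sum games. Suppose first that, for each action of the follower, the dynamics are affine and the cost is convex. We show that a class of leader updates of natural gradient type then converges globally at an explicit, dimension-free linear rate, with no smoothness and no assumption on the equilibrium. For general nonlinear dynamics with a stabilizing equilibrium, we prove global linear convergence whenever the equilibrium policy keeps the state bounded. If the data are analytic near the origin and the equilibrium is stabilizing, the quasi-Newton leader converges with order two in both settings. All iterates are stabilizing. The LQ theorems are special cases, with the sublinear rate improved to a linear one. A polynomial example shows that a stabilizing equilibrium alone does not guarantee global convergence.
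\end{abstract}

\section{Introduction}
In a zero-sum dynamic game, two players steer a common state, and the cost accumulated by one is the reward of the other. Such games are the standard model of robust control, with the disturbance cast as the maximizer~\cite{BB08,vdS92}. In the linear quadratic (LQ) case the value is encoded by a Riccati equation. Otherwise it solves an Isaacs equation that rarely has a closed-form solution, and updating the policies directly is one of the few general approaches.

Following~\cite{ZYB19}, Bu, Ratliff and Mesbahi~\cite{BRM19} analyzed sequential updates for LQ games: a follower best-responds, after which a leader takes one step. Assuming a stabilizing equilibrium, they showed that no projection is needed to retain stability, that a natural gradient leader converges globally at a sublinear rate, and that a quasi-Newton leader converges quadratically. Related guarantees for mixed $\ca H_2/\ca H_\infty$ design appear in~\cite{ZHB19}. Later work gave a global linear rate for the quasi-Newton step with a positive definite state weight~\cite{CBJ22}, last-iterate guarantees over a finite horizon~\cite{WBFH25}, and a single-loop scheme~\cite{Lee26}. All these results concern linear dynamics, quadratic costs and linear policies.

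Less is known for nonlinear games. There the quasi-Newton method is the Hoffman--Karp iteration~\cite{HK66}, whose monotone convergence in continuous-time $\ca H_\infty$ control is studied in~\cite{vdS92,AKLH06}. The closest result on rates is that of Feng, Anderson and Rotkowitz~\cite{FAR09}, which concerns continuous time and is local. With a single player, global error bounds for undiscounted policy iteration are given in~\cite{GLP22}, and the link with Newton's method is classical~\cite{PB79}. Superlinear and quadratic rates are also known for equations with a diffusion term~\cite{IRZ19,GGK26}.

Two difficulties arise in a deterministic, undiscounted, nonlinear game. First, the stage cost has no sign, so the values may decrease to the wrong solution of the Isaacs equation. This failure of policy iteration is familiar in static program analysis~\cite{CGG05}. Second, every update differentiates the current value function, nothing restores the lost derivative, and away from the origin the iterates may be discontinuous.

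\paragraph{Contributions.} We prove both convergence theorems of~\cite{BRM19} for nonlinear games and nonlinear policies. Relative to that work, the results are as follows.
\begin{enumerate}
\item[(1)] For games with affine dynamics and convex costs, the error is at most $(1-\alpha\sigma\nu/(6M^2))^j$ times an initial gap (Theorem~\ref{thm:convex}). The four constants describe the step, the stage cost and the initial policy. The cost may be nonsmooth, the disturbance may be unbounded, and the follower may choose the system matrices. The existence of an optimal policy is a conclusion. For LQ games this turns the sublinear rate of~\cite{BRM19} into a linear one (Corollary~\ref{cor:lq}).
\item[(2)] For nonconvex games with a stabilizing equilibrium, convergence is linear on every bounded set of states, provided that the equilibrium policy keeps the state bounded (Theorem~\ref{thm:linear}). The initial policy need not be continuous or close to optimal.
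\item[(3)] With a stabilizing equilibrium and data that are analytic near the origin, the quasi-Newton error is $O(\theta^{2^j})$ on every bounded set, in both settings (Theorem~\ref{thm:quadratic}). We know of no earlier global theorem of this kind for nonlinear games.
\item[(4)] Without convexity or boundedness, both algorithms can fail in a scalar polynomial game that meets all our other hypotheses (Proposition~\ref{prop:counter}).
\end{enumerate}

Several ingredients are borrowed. Mixing value functions by infimal convolution is the nonquadratic form of the substitution $(X^{-1},KX^{-1})$ of convex synthesis~\cite{BEFB94}; see~\cite{HL03,PWTZ26} for uses of this substitution. The induction built on it follows the pattern used for monotone concave operators~\cite{Du90} and in relaxed dynamic programming~\cite{LiR06}. Transporting the error along optimal trajectories is done for one player in~\cite{GLP22}. Rescaling followed by the implicit function theorem is a standard device for invariant manifolds~\cite{CFL03}, and local analyticity of optimal value functions goes back at least to~\cite{Luk69}.

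\section{Notation and Background}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and supremum norms, and $|x|_X^2=x^\top Xx$ for any symmetric $X$, definite or not. The symbols $\preceq,\prec$ refer to the semidefinite order. A matrix $A$ is Schur if its spectral radius $\varrho(A)$ is less than one. Besides the implicit function theorem in Banach spaces, we use two classical facts.

\begin{theorem}[Regulator theorem, see~\cite{LR95}]\label{thm:lqr}
Let $(A,D)$ be stabilizable and let $\ell(x,w)$ be a positive definite quadratic form. There is $Y\succeq0$ with $|x|_Y^2=\min_w\{\ell(x,w)+|Ax+Dw|_Y^2\}$ for all $x$. The minimizer is $w=Lx$ with $A+DL$ Schur.
\end{theorem}

\begin{lemma}[Finsler, see~\cite{BEFB94}]\label{lem:finsler}
Let $p,p'$ be quadratic forms. If $p\le0$ and $p'$ is negative definite on $\{p=0\}$, then $p+\eps p'$ is negative definite for all small $\eps>0$.
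\end{lemma}

\section{Nonlinear Dynamic Games and their Basic Properties}
We set up the game, identify the policies from which the algorithms may start, and state our assumptions. We then verify that the games of~\cite{BRM19} are covered.

\subsection{Zero-sum Dynamic Games}
The state $x_t\in\R^n$ evolves by
\[
x_{t+1}=f(x_t,u_t,w_t),
\]
with stage cost $c(x_t,u_t,w_t)$. The leader picks $u_t\in\ca U\subseteq\R^m$ and minimizes. The follower then picks $w_t\in\ca W\subseteq\R^p$ and maximizes. The sets $\ca U,\ca W$ are closed and contain $0$. The maps $f,c$ are continuous and vanish at the origin, and for some $\nu>0$,
\begin{equation}\label{eq:pos}
c(x,u,0)\ge\nu(|x|^2+|u|^2).
\end{equation}
The typical example is $c=\ell(x,u)-\gamma^2|w|^2$. Indefinite LQ games are brought to this form in Proposition~\ref{prop:embed}.

For $V:\R^n\to[0,\infty]$ put
\[
Q_V(x,u)=\sup_{w\in\ca W}\{c(x,u,w)+V(f(x,u,w))\},\qquad TV(x)=\inf_{u\in\ca U}Q_V(x,u).
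\]
Both are monotone in $V$, and $Q_V(x,u)\ge\nu(|x|^2+|u|^2)$. A \emph{policy} is any map $\pi:\R^n\to\ca U$. Its value against a best-responding follower is the available storage~\cite{Wil72},
\[
V_\pi(x_0)=\sup_{N\ge0}\ \sup_{w_0,\dots,w_{N-1}}\ \sum_{t<N}c(x_t,\pi(x_t),w_t).
\]

\subsection{Stabilizing Policies and the Value of the Game}
Let $V_*$ be the pointwise infimum of all $V\ge0$ with $TV\le V$, and write $Q_*=Q_{V_*}$.

\begin{lemma}\label{lem:basic}
The following hold for every policy $\pi$.
\begin{enumerate}
\item $V_\pi=Q_{V_\pi}(\cdot,\pi(\cdot))$, and $V_\pi\le V$ whenever $V\ge0$ and $Q_V(\cdot,\pi(\cdot))\le V$.
\item If $w_t\equiv0$, then $\nu\sum_t(|x_t|^2+|u_t|^2)\le V_\pi(x_0)$. If $V_\pi$ is finite everywhere, it is the supremum of the total cost over the replies for which $x_t\to0$.
\item $TV_*=V_*$ and $\nu|x|^2\le V_*\le V_\pi$. If $V_*$ is finite and continuous, some policy $\pi_*$ satisfies $Q_*(\cdot,\pi_*(\cdot))=V_*=V_{\pi_*}$.
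\end{enumerate}
\end{lemma}
\begin{proof}
For (a), splitting off the first stage gives $V_\pi=\max\{0,Q_{V_\pi}(\cdot,\pi(\cdot))\}$, and the second entry is nonnegative. The bound $V_\pi\le V$ follows by telescoping.

The first claim in (b) is~\eqref{eq:pos}. For the second, continue any finite reply by zeros. This adds nonnegative cost and sends the state to $0$.

For (c), monotonicity gives $TV_*\le V_*$. Hence $T(TV_*)\le TV_*$, and so $V_*\le TV_*$. By (a), $TV_\pi\le V_\pi$. If $V_*$ is continuous, then $Q_*(x,\cdot)$ is lower semicontinuous and coercive. It therefore has a minimizer $\pi_*(x)$, and $V_{\pi_*}\le V_*$ by (a).
\end{proof}

Throughout, the initial policy $\pi_0$ is \emph{admissible}: there are $\sigma>0$ and a continuous $\bar V:\R^n\to[0,\infty)$ with $\bar V(0)=0$ such that
\begin{equation}\label{eq:adm}
Q_{\bar V}(x,\pi_0(x))\le\bar V(x)-\sigma|x|^2\qquad\text{for all }x.
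\end{equation}
This is the usual strict dissipation inequality. The algorithms do not use $\bar V$.

\subsection{LQ Games}
Let $f_1(x,u,w)$ be linear and let $c_2(x,u,w)$ be a quadratic form of any signature. For a symmetric $X$ and a gain $K$, define
\[
H_X=c_2+|f_1|_X^2,\qquad q_X(x,u)=\sup_{w\in\R^p}H_X(x,u,w),\qquad \Phi_{X,K}(x,w)=H_X(x,Kx,w)-|x|_X^2 .
\]
We call $(f_1,c_2)$ \emph{regular}, with equilibrium matrix $X_*$, if in suitable coordinates $\tilde u=u-K_*x$ and $\tilde w=w-L_*x-J\tilde u$,
\begin{equation}\label{eq:normal}
H_{X_*}=|x|_{X_*}^2+|\tilde u|_O^2-|\tilde w|_E^2,\qquad f_1=A_*x+B\tilde u+D\tilde w,
\end{equation}
where $O,E\succ0$ and $A_*$ is Schur. Completing squares in the game Riccati equation shows that Assumption~1 of~\cite{BRM19}, with its condition (a2), implies regularity. Its alternative condition (a1) is treated in \S\ref{sec:switch}.

We say that $X$ is the \emph{value matrix} of $K$ if $\Phi_{X,K}=-|w-Lx|^2_{E'}$ for some $E'\succ0$ and some $L$ such that the closed loop $A_cx=f_1(x,Kx,Lx)$ is Schur. Thus $X$ is the stabilizing solution of the follower's Riccati equation. It is unique, since by telescoping $|x|_X^2$ is the largest total cost over the replies for which $x_t\to0$.

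\begin{lemma}\label{lem:lq}
Let $K$ be a gain.
\begin{enumerate}
\item If $c_2$ satisfies~\eqref{eq:pos} and $\Phi_{S,K}$ is negative definite for some $S\succeq0$, then $K$ has a value matrix.
\item Let $X$ be the value matrix of $K$. Suppose that $q_X(x,K'x)\le|x|_X^2$ for all $x$, with equality only if $K'x=Kx$. Then $\Phi_{S,K'}$ is negative definite for some $S\succ X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $|f_1(x,Kx,0)|_S^2\le|x|_S^2-\nu|x|^2$, so $x\mapsto f_1(x,Kx,0)$ is Schur. Apply Theorem~\ref{thm:lqr} with $\ell=-\Phi_{S,K}$ and take $X=S-Y$.

(b) Let $P-A_c^\top PA_c=I$. The form $\Phi_{X,K'}$ is nonpositive, and it vanishes only if $K'x=Kx$ and $w=Lx$. At such points $|f_1(x,K'x,w)|_P^2-|x|_P^2=-|x|^2$. By Lemma~\ref{lem:finsler}, we may take $S=X+\eps P$.
\end{proof}

\subsection{Key Assumptions and their Implications}
Each theorem below states which of the following three assumptions it uses.

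\begin{assumption}[Convexity]\label{as:convex}
The set $\ca U$ is convex. For each $w$, the map $f(\cdot,\cdot,w)$ is affine and $c(\cdot,\cdot,w)$ is convex. The function $\sqrt{\bar V}$ is Lipschitz with constant $\sqrt M$.
\end{assumption}

For $\bar V=|x|^2_{\bar X}$ one can take $M=\|\bar X\|$. In general $(\nu+\sigma)|x|^2\le\bar V\le M|x|^2$, so $\nu+\sigma\le M$.

An \emph{equilibrium play} is an infinite trajectory along which both players act optimally, that is, $c(x_t,u_t,w_t)+V_*(x_{t+1})=Q_*(x_t,u_t)=V_*(x_t)$ for all $t$. Write $\zeta=(x,u,w)$.

\begin{assumption}[Stabilizing equilibrium]\label{as:reg}
The sets $\ca U,\ca W$ are neighborhoods of $0$, and the following hold.
\begin{enumerate}
\item At the origin, $f=f_1+o(|\zeta|)$ and $c=c_2+o(|\zeta|^2)$, where $(f_1,c_2)$ is regular with equilibrium matrix $X_*$. The value $V_*$ is continuous and $V_*=|x|^2_{X_*}+o(|x|^2)$.
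\item Every equilibrium play satisfies $x_t\to0$.
\item $\bar V=|x|^2_{\bar X}+o(|x|^2)$ for some $\bar X$. For every $R$ there is $C>0$ such that
\[
c(\zeta)+\bar V(f(\zeta))\le C(|x|^2+|u|^2)-|w|^2/C\qquad\text{whenever }|x|,|u|\le R.
\]
\end{enumerate}
\end{assumption}

Items (a) and (b) are the nonlinear counterpart of the assumption of~\cite{BRM19}. Item (c) limits the replies that matter. Call $w$ \emph{relevant} at $(x,u)$ if $c+\bar V\circ f\ge0$ there. Since $Q_V\ge0$, the supremum defining $Q_V$ may be restricted to relevant replies whenever $0\le V\le\bar V$. By (c), relevant replies satisfy $|w|\le C(|x|+|u|)$ for $|x|,|u|\le R$.

\begin{assumption}[Boundedness]\label{as:bdd}
When the leader plays $\pi_*$, the states that the follower can reach from any bounded set form a bounded set.
\end{assumption}

This holds, for instance, if $\ca W$ is bounded and $\pi_*$ is input-to-state stabilizing.

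Convexity enters through the next observation: the leader can average two copies of the game that are exposed to the same reply.

\begin{lemma}[Mixing Lemma]\label{lem:mix}
Let Assumption~\ref{as:convex} hold, let $0<\lambda\le1$, and let $V,V'\ge0$ be such that $V,V',TV,TV'$ are finite. Put
\[
\Psi(x)=\inf\{\lambda V(y)+(1-\lambda)V'(z):\ \lambda y+(1-\lambda)z=x\}.
\]
Then $T\Psi(\lambda y+(1-\lambda)z)\le\lambda TV(y)+(1-\lambda)TV'(z)$ for all $y,z$. Consequently, $V_*$ is convex and continuous, and an optimal policy $\pi_*$ exists.
\end{lemma}
\begin{proof}
Given $u',u''\in\ca U$, let $(x,u)=\lambda(y,u')+(1-\lambda)(z,u'')$. For every $w$, the successor $f(x,u,w)$ is the same combination of $f(y,u',w)$ and $f(z,u'',w)$. The cost $c(x,u,w)$ is at most that combination of the two costs. Hence $Q_\Psi(x,u)\le\lambda Q_V(y,u')+(1-\lambda)Q_{V'}(z,u'')$, and we take the infimum over $u',u''$.

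The choice $V=V'=V_*$, which is finite because $V_*\le\bar V$, gives $T\Psi\le\Psi$ and thus $\Psi\ge V_*$. This says that $V_*$ is convex. It is therefore continuous, and Lemma~\ref{lem:basic}(c) applies.
\end{proof}

\begin{proposition}\label{prop:embed}
Let $(f_1,c_2)$ be regular, let $\bar X\succeq X_*$, and let $\Phi_{\bar X,K_0}$ be negative definite. There is $\uX\prec X_*$ with the following property. The game with dynamics $f_1$, unconstrained actions $u$ and $\tilde w$, and stage cost $H_{\uX}-|x|^2_{\uX}$ satisfies \eqref{eq:pos}, \eqref{eq:adm} and Assumptions~\ref{as:convex} and~\ref{as:reg}, with
\[
\pi_0(x)=K_0x,\qquad\bar V=|x|^2_{\bar X-\uX},\qquad V_*=|x|^2_{X_*-\uX}.
\]
\end{proposition}
\begin{remark}
This change of cost subtracts $|x|^2_{\uX}$ from $V$, $Q_V$ and $TV$ alike. It has no effect on the leader's updates.
\end{remark}
\begin{proof}
Let $P-A_*^\top PA_*=I$ and $\uX=X_*-\eps P$. By~\eqref{eq:normal}, the new stage cost is
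\[
|\tilde u|_O^2-|\tilde w|_E^2+\eps\big(|x|_P^2-|A_*x+B\tilde u+D\tilde w|_P^2\big).
\]
For small $\eps$, Lemma~\ref{lem:finsler} makes it positive definite at $\tilde w=0$. This gives~\eqref{eq:pos}, and also convexity in $(x,u)$ for every $\tilde w$. Negative definiteness of $\Phi_{\bar X,K_0}$ gives~\eqref{eq:adm} and Assumption~\ref{as:reg}(c).

The function $\eps|x|_P^2$ is a fixed point of $T$, so $V_*\le\eps|x|_P^2$. Conversely, let the follower answer $\pi_*$ with $\tilde w_t\equiv0$. Then $x_t\to0$, and the total cost is $\eps|x_0|_P^2+\sum_t|\tilde u_t|_O^2$. Thus $V_*=\eps|x|_P^2$. Equilibrium plays have $\tilde u_t=\tilde w_t=0$, so they follow the Schur matrix $A_*$.
\end{proof}

\section{Oracle Models for Sequential Nonlinear Games}\label{sec:oracle}
As in~\cite{BRM19}, the follower best-responds exactly. Given the current policy $\pi_j$, the leader has access to
\[
V_j=V_{\pi_j}\qquad\text{and}\qquad Q_j=Q_{V_j}.
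\]
We ask that its step achieve a fraction $\alpha\in(0,1]$ of the decrease available to a proximal step of weight $\tau\ge0$:
\begin{equation}\label{eq:step}
Q_j(x,\pi_{j+1}(x))\le(1-\alpha)V_j(x)+\alpha\inf_{u\in\ca U}\big\{Q_j(x,u)+\tau|u-\pi_j(x)|^2\big\}\qquad\text{for all }x.
\end{equation}
The infimum is at most $Q_j(x,\pi_j(x))=V_j(x)$, so such a step always exists when $\alpha<1$.

\subsection{Motivation}
Condition~\eqref{eq:step} covers three familiar updates.

The \emph{natural gradient} step is $\pi_{j+1}(x)=\pi_j(x)-\eta\nabla_uQ_j(x,\pi_j(x))$. Suppose that $\ca U=\R^m$, and that $Q_j(x,\cdot)$ has a $\beta$-Lipschitz gradient and satisfies $|\nabla_uQ_j|^2\ge2\beta'(Q_j-TV_j)$. Then $\eta=1/\beta$ gives~\eqref{eq:step} with $\alpha=\beta'/\beta$ and $\tau=0$. In an LQ game with $\pi_j(x)=K_jx$, one has
\begin{equation}\label{eq:lqQ}
Q_j(x,u)=TV_j(x)+|u-\hat K_jx|^2_{O_j}
\end{equation}
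for some $\hat K_j$ and $O_j$. The step is then $K_{j+1}=K_j-2\eta O_j(K_j-\hat K_j)$, which is the natural gradient update of~\cite{BRM19}.

The \emph{implicit natural gradient} step minimizes $Q_j(x,u)+|u-\pi_j(x)|^2/(2\eta)$. It satisfies~\eqref{eq:step} with $\alpha=1$ and $\tau=1/(2\eta)$, and it needs no smoothness.

The \emph{quasi-Newton} step of~\cite{BRM19}, with stepsize $1/2$, is $K_{j+1}=\hat K_j$. Its general form is exact minimization of $Q_j(x,\cdot)$, for which $\alpha=1$ and $\tau=0$.

\section{Algorithm: Updates of Natural Gradient Type}
\subsection{Algorithm}
\begin{algo}\label{alg:1}
Start from an admissible $\pi_0$. For $j=0,1,\dots$, obtain $V_j$ from the follower's best response, and choose any policy $\pi_{j+1}$ that satisfies~\eqref{eq:step}.
\end{algo}

No projection is needed, for the following reason.

\begin{lemma}\label{lem:mono}
For every $j$, we have $V_*\le V_{j+1}\le Q_j(\cdot,\pi_{j+1}(\cdot))\le V_j\le\bar V$. Every $\pi_j$ makes the origin globally asymptotically stable when $w_t\equiv0$, and it keeps the accumulated cost at most $\bar V(x_0)$ against every reply.
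\end{lemma}
\begin{proof}
Lemma~\ref{lem:basic}(a) gives $V_0\le\bar V$. By~\eqref{eq:step}, $Q_j(\cdot,\pi_{j+1}(\cdot))\le V_j$, so the same lemma gives $V_{j+1}\le V_j$. Hence $V_{j+1}=Q_{j+1}(\cdot,\pi_{j+1}(\cdot))\le Q_j(\cdot,\pi_{j+1}(\cdot))$. The remaining claims follow from Lemma~\ref{lem:basic}(b),(c).
\end{proof}

\subsection{Convergence Analysis for Convex Games}
We compare the iterates with a path of functions that joins $\bar V$ to $V_*$. For $0<\lambda\le1$, let
\[
\Psi_\lambda(x)=\inf\{\lambda\bar V(y)+(1-\lambda)V_*(z):\ \lambda y+(1-\lambda)z=x\}.
\]
Then $\Psi_1=\bar V$, and the choice $y=z=x$ gives
\begin{equation}\label{eq:psi}
\Psi_\lambda-V_*\le\lambda(\bar V-V_*)\le\lambda M|x|^2.
\end{equation}

\begin{lemma}[Comparison Lemma]\label{lem:comp}
Let Assumption~\ref{as:convex} hold, and put $\eps=\alpha\sigma\nu/(6M^2)$ and $\theta=1-\eps$. For $0<\lambda\le1$ and all $x$,
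\[
(1-\alpha)\Psi_\lambda(x)+\alpha T\Psi_\lambda(x)+\tfrac12\lambda\eps\nu|x|^2\le\Psi_{\theta\lambda}(x).
\]
\end{lemma}
\begin{proof}
Take any decomposition $x=\theta\lambda y+(1-\theta\lambda)z$ and put $\xi=\theta y+\eps z$, so that $x=\lambda\xi+(1-\lambda)z$. The Mixing Lemma, \eqref{eq:adm} and $TV_*=V_*$ give
\begin{equation}\label{eq:c1}
(1-\alpha)\Psi_\lambda(x)+\alpha T\Psi_\lambda(x)\le\lambda\big[\bar V(\xi)-\alpha\sigma|\xi|^2\big]+(1-\lambda)V_*(z).
\end{equation}
Since $a^2\ge b^2+2b(a-b)$, the Lipschitz bound on $\sqrt{\bar V}$ yields $\bar V(y)\ge\bar V(\xi)-2M|\xi||y-\xi|$. Moreover $\theta(y-\xi)=\eps(\xi-z)$, $\bar V(\xi)\le M|\xi|^2$ and $V_*(z)\ge\nu|z|^2$. Therefore
\begin{align*}
\theta\bar V(y)+\eps V_*(z)&\ge\bar V(\xi)-\eps\big(3M|\xi|^2+2M|\xi||z|-\nu|z|^2\big)\\
&\ge\bar V(\xi)-\eps\Big(3M+\frac{2M^2}{\nu}+\frac\nu2\Big)|\xi|^2+\frac{\eps\nu}2\big(|\xi|^2+|z|^2\big)\\
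&\ge\bar V(\xi)-\alpha\sigma|\xi|^2+\frac{\eps\nu}2|x|^2 .
\end{align*}
The last line uses $\nu\le M$ and $|x|^2\le|\xi|^2+|z|^2$. Substituting in~\eqref{eq:c1} bounds the left side of the claim by $\theta\lambda\bar V(y)+(1-\theta\lambda)V_*(z)$. Take the infimum over the decompositions.
\end{proof}

The first main result follows.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{as:convex} hold, and let $\mu\ge0$ be such that $c(x,u,w)-\mu|u|^2$ is convex in $u$. If $0\le\tau\le\mu\sigma\nu^2/(48M^3)$, then Algorithm~\ref{alg:1} satisfies, for all $j\ge0$ and $x\in\R^n$,
\[
\mu|\pi_j(x)-\pi_*(x)|^2\le V_j(x)-V_*(x)\le\Big(1-\frac{\alpha\sigma\nu}{6M^2}\Big)^{j}\big(\bar V(x)-V_*(x)\big).
\]
\end{theorem}
\begin{remark}
The choice $\mu=\tau=0$ is allowed. Neither $\bar V$ nor the iterates $V_j$ need be convex. The rate involves neither the dimension nor any property of the equilibrium.
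\end{remark}
\begin{proof}
We show by induction that $V_j\le\Psi_\lambda$ with $\lambda=\theta^j$. This holds for $j=0$. Assume it for $j$, and let $u$ satisfy $Q_j(x,u)\le V_j(x)$. As $V_*$ is convex, so is $Q_*(x,\cdot)-\mu|\cdot|^2$. Together with $Q_*\le Q_j$, this gives
\[
V_*(x)\le Q_*\Big(x,\frac{u+\pi_j(x)}2\Big)\le V_j(x)-\frac\mu4|u-\pi_j(x)|^2 .
\]
By~\eqref{eq:psi} and the bound on $\tau$, we get $\alpha\tau|u-\pi_j(x)|^2\le\frac12\lambda\eps\nu|x|^2$. The infimum defining $TV_j(x)$ may be restricted to such $u$. Hence \eqref{eq:step} and Lemmas~\ref{lem:mono} and~\ref{lem:comp} give
\[
V_{j+1}\le(1-\alpha)V_j+\alpha TV_j+\tfrac12\lambda\eps\nu|x|^2\le\Psi_{\theta\lambda}.
\]
The right inequality of the theorem now follows from~\eqref{eq:psi}. The left one holds because $\pi_*(x)$ minimizes $Q_*(x,\cdot)$, so that $V_*(x)+\mu|\pi_j(x)-\pi_*(x)|^2\le Q_*(x,\pi_j(x))\le V_j(x)$.
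\end{proof}

\begin{corollary}\label{cor:lq}
In a regular LQ game, let $K_0$ have a value matrix $X_0\succeq X_*$. Run the natural gradient update with the stepsize $\eta_j=1/(2\lambda_{\max}(O_j))$ of~\cite{BRM19}. Then every $K_j$ has a value matrix $X_j$, and
\[
0\preceq X_j-X_*\preceq\Big(1-\frac{\lambda_{\min}(O)}{\lambda_{\max}(O_0)}\cdot\frac{\sigma\nu}{6M^2}\Big)^j(\bar X-X_*).
\]
Here $\bar X\succ X_0$ is any matrix with $\Phi_{\bar X,K_0}$ negative definite, and $\sigma,\nu,M$ are the constants of the game in Proposition~\ref{prop:embed}.
\end{corollary}
\begin{proof}
Such an $\bar X$ exists by Lemma~\ref{lem:lq}(b) with $K'=K=K_0$. Pass to the game of Proposition~\ref{prop:embed}. Suppose that the steps before $j$ satisfy~\eqref{eq:step} and that $X_j$ exists. Then $V_j=|x|^2_{X_j-\uX}$ by Lemma~\ref{lem:basic}(b). Thus $X_*\preceq X_j\preceq X_0$, and since $|u|^2_{O_j}=q_{X_j}(0,u)$, also $O\preceq O_j\preceq O_0$.

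By~\eqref{eq:lqQ}, step $j$ satisfies~\eqref{eq:step} with $\tau=0$ and $\alpha=\lambda_{\min}(O)/\lambda_{\max}(O_0)$. It strictly decreases $Q_j(x,\cdot)$ unless $K_{j+1}x=K_jx$. Parts (b) and (a) of Lemma~\ref{lem:lq} then provide $X_{j+1}$. This completes the induction, and Theorem~\ref{thm:convex} applies.
\end{proof}

\subsection{Convergence Analysis for Nonconvex Games}\label{sec:nonconvex}
In this subsection Assumption~\ref{as:reg} holds, $\tau=0$, and $e_j=V_j-V_*$. We first control the iterates near the origin by applying the Comparison Lemma to the linearized game.

\begin{lemma}\label{lem:tangent}
For every $\eps>0$ there are $j_0$ and $r>0$ such that $\big|V(x)-|x|^2_{X_*}\big|\le\eps|x|^2$ for $|x|\le r$, where $V$ is $V_*$ or any $V_j$ with $j\ge j_0$.
\end{lemma}
\begin{proof}
We have $\bar X\succeq X_*$, and $H_{\bar X}$ is strictly concave in $w$ by Assumption~\ref{as:reg}(c). For $X_*\preceq X\preceq\bar X$, the form $H_X$ is thus strictly concave in $w$, and $q_X(0,u)\ge|u|_O^2$. We may define a monotone map $\ca R$ on this interval by $|x|^2_{\ca R(X)}=\min_uq_X(x,u)$. Both optimizers are linear, and $\ca R(X_*)=X_*$.

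Since $\nu|\pi_0(x)|^2\le\bar V(x)$, we have $\pi_0(x)=O(|x|)$. Test~\eqref{eq:adm} with the $w$ that maximizes $H_{\bar X}(x,\pi_0(x),\cdot)$ and let $x\to0$. This gives $\ca R(\bar X)\preceq\bar X-\sigma I$. Hence $\Phi_{\bar X,K}$ is negative definite for the minimizing gain $K$, and Proposition~\ref{prop:embed} applies to $(f_1,c_2)$.

Define $X^0=\bar X$ and $X^{k+1}=(1-\alpha)X^k+\alpha\ca R(X^k)$. These matrices stay between $X_*$ and $\bar X$. In the game of Proposition~\ref{prop:embed}, the Comparison Lemma gives $|x|^2_{X^k-\uX}\le\Psi_{\theta^k}$ by induction. So $X^k\to X_*$ by~\eqref{eq:psi}.

We claim that $V_k\le|x|^2_{X^k}+o(|x|^2)$ for each $k$. This holds for $k=0$. If it holds for $k$, let $Kx$ minimize $q_{X^k}(x,\cdot)$. Relevant replies at $(x,Kx)$ are $O(|x|)$, so
\[
TV_k(x)\le Q_k(x,Kx)\le|x|^2_{\ca R(X^k)}+o(|x|^2).
\]
The claim for $k+1$ follows from $V_{k+1}\le(1-\alpha)V_k+\alpha TV_k$. Finally, choose $j_0$ with $\|X^{j_0}-X_*\|\le\eps/2$, and use $V_*\le V_j\le V_{j_0}$.
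\end{proof}

Fix $\rho\in(\varrho(A_*),1)$. After a linear change of state coordinates, which affects only constants, we may assume $\|A_*\|<\rho$. Fix $\kappa\in(0,1]$ with $\|A_*\|+\kappa(\|B\|+\|D\|)<\rho$, and let
\[
\ca C_x=\{(u,w):\ |\tilde u|\le\kappa|x|,\ |\tilde w|\le\kappa|x|\}.
\]
The next lemma confines both players to this set, although they optimize over all of $\ca U$ and $\ca W$.

\begin{lemma}\label{lem:local}
There are $j_0$ and $r_0>0$ such that the following hold for $|x|\le r_0$, where $V$ is $V_*$ or any $V_j$ with $j\ge j_0$.
\begin{enumerate}
\item If $Q_V(x,u)\le V(x)$, then $|\tilde u|\le\kappa|x|$.
\item If $|\tilde u|\le\kappa|x|$, the supremum defining $Q_V(x,u)$ may be restricted to $|\tilde w|\le\kappa|x|$.
\item $\ca C_x\subseteq\ca U\times\ca W$, and $|f(x,u,w)|\le\rho|x|$ on $\ca C_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (c) follows from $f=f_1+o(|\zeta|)$. In (a) we have $\nu|u|^2\le\bar V(x)$. Hence in both (a) and (b), for small $x$, every relevant reply and the reply $\tilde w=0$ satisfy $|\zeta|\le C_1|x|$ for a fixed $C_1$. Apply Lemma~\ref{lem:tangent} with a small $\eps$. By~\eqref{eq:normal}, if $r_0$ is small and $|\zeta|\le C_1|x|$, then
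\[
\Big|c(\zeta)+V(f(\zeta))-|x|^2_{X_*}-|\tilde u|_O^2+|\tilde w|_E^2\Big|\le C_2\eps|x|^2,
\]
with $C_2$ independent of $\eps$. In case (a), the reply $\tilde w=0$ gives $|\tilde u|_O^2\le(C_2+1)\eps|x|^2$. In case (b), a relevant reply with $|\tilde w|_E^2>2C_2\eps|x|^2$ earns less than $\tilde w=0$. Both claims follow once $\eps$ is small enough.
\end{proof}

We next transport estimates from the origin to bounded sets. The follower can steer the state away from the origin, but only at a loss.

\begin{lemma}[Propagation Lemma]\label{lem:prop}
Let $\ca K$ be bounded, let $r>0$, and put $s_j=\sup_{|x|<r}e_j$. There are $N\ge1$, $\eps>0$ and nonincreasing sequences $(m_j^t)_{j\ge0}$ in $[0,\infty)$, $0\le t\le N$, such that $m^N_j=0$ and $\sup_{\ca K}e_j\le\max\{m_j^0,s_j\}$. Moreover, if step $j$ satisfies~\eqref{eq:step} with fraction $\alpha_j$, then
\begin{equation}\label{eq:prop}
m^t_{j+1}\le(1-\alpha_j)m_j^t+\alpha_j\max\Big\{m_j^{t+1},\ s_j,\ \sup_{\ca K'}e_j-\eps\Big\}\qquad(t<N).
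\end{equation}
Here $\ca K'$ is the bounded set of states reachable from $\ca K$ in at most $N$ steps under $\pi_*$ and relevant replies.
\end{lemma}
\begin{proof}
Write $x^+=f(x,\pi_*(x),w)$, and define the follower's loss as
\[
b(x,w)=V_*(x)-c(x,\pi_*(x),w)-V_*(x^+)\ge0.
\]
Since $TV_j\le Q_j(\cdot,\pi_*(\cdot))$, we have
\begin{equation}\label{eq:err}
e_{j+1}(x)\le(1-\alpha_j)e_j(x)+\alpha_j\sup_{w\text{ relevant}}\{e_j(x^+)-b(x,w)\}.
\end{equation}
Consider plays of $\pi_*$ that start in $\ca K$ and use relevant replies. As $\nu|\pi_*|^2\le V_*$, their triples $(x_t,u_t,w_t)$ lie in a bounded set for each $t$. Let $\ca K_t$ be the set of endpoints $x_t$ of those plays whose first $t$ losses are each at most $\eps$ and for which $|x_0|,\dots,|x_t|\ge r$.

We claim that $\ca K_N$ is empty for some $N$ and $\eps$. Otherwise, for each $N$ there is such a play of length $N$ with $\eps=1/N$. A diagonal subsequence converges to an infinite trajectory with $|x_t|\ge r$ for all $t$. By continuity, $c(x_t,u_t,w_t)+V_*(x_{t+1})=V_*(x_t)$. By lower semicontinuity, $Q_*(x_t,u_t)\le V_*(x_t)$. The limit is thus an equilibrium play, contrary to Assumption~\ref{as:reg}(b).

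Put $m_j^t=\sup_{\ca K_t}e_j$, with value $0$ if $\ca K_t$ is empty. For $x\in\ca K_t$ and relevant $w$, either $x^+\in\ca K_{t+1}$, or $|x^+|<r$, or $b(x,w)>\eps$. So~\eqref{eq:err} implies~\eqref{eq:prop}.
\end{proof}

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{as:reg} hold, let $\tau=0$, and let $\theta=1-\alpha(1-\rho^2)$ for any $\rho\in(\varrho(A_*),1)$. Then Algorithm~\ref{alg:1} satisfies $0\le V_j(x)-V_*(x)\le C\theta^j|x|^2$ on a fixed neighborhood of the origin. If Assumption~\ref{as:convex} or Assumption~\ref{as:bdd} also holds, then for every bounded $\ca K\subset\R^n$ there is $C_{\ca K}$ with
\[
\sup_{\ca K}(V_j-V_*)\le C_{\ca K}\,\theta^j\qquad(j\ge0).
\]
\end{theorem}
\begin{proof}
Let $j\ge j_0$ and $|x|\le r_0$. Apply Lemma~\ref{lem:local}(a) to $V_*$, and (b), (c) to $V_j$. This gives
\[
Q_j(x,\pi_*(x))\le V_*(x)+\sup_{|y|\le\rho|x|}e_j(y).
\]
Hence $a_j=\sup_{0<|x|\le r_0}e_j(x)/|x|^2$ satisfies $a_{j+1}\le\theta a_j$ for $j\ge j_0$. As $a_0$ is finite, the local claim follows.

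Next we show that $e_j\to0$ uniformly on bounded sets. Under Assumption~\ref{as:convex}, this is Theorem~\ref{thm:convex}. Under Assumption~\ref{as:bdd}, enlarge $\ca K$ to the bounded set of all states reachable from it under $\pi_*$, so that $\ca K'=\ca K$. Suppose that $d=\lim_j\sup_{\ca K}e_j$ is positive. Choose $r$ with $\bar V\le d/2$ on $\{|x|<r\}$. Letting $j\to\infty$ in~\eqref{eq:prop} gives
\[
m^t_\infty\le\max\{m_\infty^{t+1},\ d/2,\ d-\eps\}.
\]
Since $m^N_\infty=0$, we get $d\le\max\{d/2,d-\eps\}$, a contradiction.

Finally, apply Lemma~\ref{lem:prop} with $r=r_0$. For large $j$ we have $\sup_{\ca K'}e_j\le\eps$, and so $m^t_{j+1}\le(1-\alpha)m_j^t+\max\{m_j^{t+1},s_j\}$. Since $s_j=O(\theta^j)$ and $\theta>1-\alpha$, downward induction on $t$ gives $m_j^t=O(\theta^j)$ for every $t$.
\end{proof}

\section{Algorithm: quasi-Newton Iterations}
In this section Assumption~\ref{as:reg} holds, and $f$, $c$ and $\pi_0$ are real analytic near the origin. Away from the origin $V_j$ may be discontinuous, and $Q_j(x,\cdot)$ may have no minimizer. This happens even with one player~\cite{GLP22}, so the algorithm provides for it.

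\begin{algo}\label{alg:2}
Start from an admissible $\pi_0$. For $j=0,1,\dots$, obtain $V_j$ from the follower's best response, and let $\pi_{j+1}(x)$ minimize $Q_j(x,\cdot)$. Where no minimizer exists, take any action that satisfies~\eqref{eq:step} with $\tau=0$ and fraction $\alpha_j=1-2^{-2^j}$.
\end{algo}

This is an instance of Algorithm~\ref{alg:1} with $\alpha=1/2$, so \S\ref{sec:nonconvex} applies to it.

\subsection{Convergence Analysis}
We begin with the regularity of a single iterate. The proof is in Appendix~\ref{app:germ}.

\begin{lemma}\label{lem:germ}
For every $j$, the functions $\pi_j$ and $V_j$ are analytic near the origin.
\end{lemma}

These neighborhoods might shrink as $j$ grows. To show that they do not, we use a space in which the contraction of the closed loop compensates for the lost derivative.

Let $\Omega$ be the open unit ball of $\mathbb C^n$. Consider bounded holomorphic maps on $\Omega$ that are real at real points, with the supremum norm. Let $\ca H$ be the real Banach space of the scalar ones with $V(0)=0$ and $\nabla V(0)=0$. Let $\ca P_k$ be the space of the $\mathbb C^k$-valued ones that vanish at $0$. By the Schwarz lemma,
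\begin{equation}\label{eq:schwarz}
|V(x)|\le\|V\||x|^2\quad(V\in\ca H),\qquad|\pi(x)|\le\|\pi\||x|\quad(\pi\in\ca P_k).
\end{equation}
Rescale the game by $f^r(\zeta)=f(r\zeta)/r$ and $c^r(\zeta)=c(r\zeta)/r^2$, with $f^0=f_1$ and $c^0=c_2$. The iterates become $V_j^r(x)=V_j(rx)/r^2$ and $\pi_j^r(x)=\pi_j(rx)/r$. Put $h_V^r=c^r+V\circ f^r$. For $(r,V,\pi,\omega)\in\R\times\ca H\times\ca P_m\times\ca P_p$, define three functions of $x$:
\[
\mathsf B=h_V^r(x,\pi(x),\omega(x))-V(x),\qquad
(\mathsf N_u,\mathsf N_w)=(\nabla_uh_V^r,\nabla_wh_V^r)(x,\pi(x),\omega(x)).
\]
Policy evaluation corresponds to $\mathsf B=\mathsf N_w=0$, and policy improvement to $\mathsf N_u=\mathsf N_w=0$. The next lemma is proved in Appendix~\ref{app:ift}.

\begin{lemma}\label{lem:ift}
Let $X$ be the value matrix of $K$ in $(f_1,c_2)$, with reply $L$, and use coordinates in which $\|A_c\|<1$. The following hold near the point $(0,|\cdot|_X^2,K,L)$.
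\begin{enumerate}
\item The equations $\mathsf B=\mathsf N_w=0$ determine $(V,\omega)$ uniquely as a smooth function of $(r,\pi)$. We write $V=\mathsf V(r,\pi)$.
\item If $(X,K)=(X_*,K_*)$, the equations $\mathsf N_u=\mathsf N_w=0$ determine $(\pi,\omega)$ uniquely as a smooth function of $(r,V)$. We write $\pi=\mathsf G(r,V)$ and $\mathsf F_r(V)=\mathsf V(r,\mathsf G(r,V))$. There are $q>0$ and a continuous curve $\hat V^r\in\ca H$, with $\hat V^0=|\cdot|^2_{X_*}$, such that
\[
\|\mathsf F_r(V)-\hat V^r\|\le q\|V-\hat V^r\|^2
\]
whenever $|r|$ and $\|V-\hat V^r\|$ are small enough.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:quadratic}
Let Assumption~\ref{as:reg} hold, and let $f,c,\pi_0$ be analytic near the origin. For Algorithm~\ref{alg:2} there are $r,q>0$ and $j_0$ such that $V_*^r$ and all $V_j^r$ with $j\ge j_0$ extend from the real unit ball to elements of $\ca H$, and
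\begin{equation}\label{eq:quad}
\|V_{j+1}^r-V_*^r\|\le q\|V_j^r-V_*^r\|^2,\qquad q\|V^r_j-V_*^r\|\le2^{-2^{j-j_0}}\qquad(j\ge j_0).
\end{equation}
If Assumption~\ref{as:convex} or Assumption~\ref{as:bdd} also holds, then for every bounded $\ca K\subset\R^n$ there are $C$ and $\theta\in(0,1)$ with
\[
\sup_{\ca K}(V_j-V_*)\le C\,\theta^{2^j}\qquad(j\ge0).
\]
\end{theorem}
\begin{remark}
In the setting of Corollary~\ref{cor:lq}, the quasi-Newton iterates have $\|V_j^r-V_*^r\|=\|X_j-X_*\|$. Enlarging $q$ extends the first inequality in~\eqref{eq:quad} to the finitely many $j<j_0$. This recovers the quadratic estimate of~\cite{BRM19}.
\end{remark}
\begin{proof}
\emph{Step 1: a holomorphic iteration.} Keep $\rho$, $\kappa$ and the coordinates of \S\ref{sec:nonconvex}. Choose $\delta\in(0,1/(2q)]$ and $r_1>0$ so small that, for $0\le r\le r_1$ and $\|V-\hat V^r\|\le\delta$, Lemma~\ref{lem:ift} applies and the following hold at every real $x\in\Omega$.
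\begin{itemize}
\item[(i)] The pair $(\pi,\omega)$ obtained from $V$ in Lemma~\ref{lem:ift}(b) takes its value in $\ca C_x$. So does the pair obtained from this $\pi$ in Lemma~\ref{lem:ift}(a).
\item[(ii)] On $\ca C_x$ we have $|f^r|\le\rho|x|$, and $h_V^r$ is strictly convex in $\tilde u$ and strictly concave in $\tilde w$.
\end{itemize}
Item (i) follows from~\eqref{eq:schwarz}, since both pairs are close to $(K_*,L_*)$. For (ii), Cauchy's estimates on $\rho\Omega$ show that the Hessian of $h_V^r$ in $(\tilde u,\tilde w)$ is uniformly close to $\operatorname{diag}(2O,-2E)$.

Let $X_j=\frac12\nabla^2V_j(0)$. By Lemma~\ref{lem:tangent}, we may enlarge the index $j_0$ of Lemma~\ref{lem:local} so that $\|X_{j_0}-X_*\|\le\delta/2$. By Lemma~\ref{lem:germ}, $V_{j_0}^r\to|\cdot|^2_{X_{j_0}}$ in $\ca H$ as $r\to0$. Fix $0<r\le\min\{r_0,r_1\}$ with $\|V^r_{j_0}-\hat V^r\|\le\delta$. Define $\tilde V_{j_0}=V_{j_0}^r$ and $\tilde V_{j+1}=\mathsf F_r(\tilde V_j)$. This sequence stays within $\delta$ of $\hat V^r$, and
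\[
q\|\tilde V_j-\hat V^r\|\le2^{-2^{j-j_0}}.
\]

\emph{Step 2: identification with the algorithm.} We show that $V_j^r=\tilde V_j$ on the real unit ball for all $j\ge j_0$. Assume this for $j$. By Lemma~\ref{lem:local}, the leader's rescaled problem at $x$ is the min-max problem for $h^r_{\tilde V_j}$ on $\ca C_x$, which is a product of balls in $(\tilde u,\tilde w)$. By (i) and (ii), the critical point is its unique saddle point. The minimum therefore exists, and $\pi^r_{j+1}=\mathsf G(r,\tilde V_j)$ on the real unit ball.

Now both $V^r_{j+1}$ and $\tilde V_{j+1}$ solve
\[
V(x)=\sup_{|\tilde w|\le\kappa|x|}h_V^r(x,\pi_{j+1}^r(x),w)\qquad(x\in\R^n,\ |x|<1).
\]
For $V_{j+1}^r$ this follows from Lemmas~\ref{lem:basic}(a) and~\ref{lem:local}(b). For $\tilde V_{j+1}$ it follows from $\mathsf B=\mathsf N_w=0$, (i) and (ii). Their difference $d$ thus satisfies $|d(x)|\le\sup_{|y|\le\rho|x|}|d(y)|$. As $d$ tends to $0$ at the origin, iterating this inequality gives $d=0$.

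The proof of Theorem~\ref{thm:linear} shows that $V_j\to V_*$ on $\{|x|\le r_0\}$. Hence $\hat V^r=V_*^r$ on the real unit ball, and~\eqref{eq:quad} follows.

\emph{Step 3: bounded sets.} Apply Lemma~\ref{lem:prop} with this $r$. By Theorem~\ref{thm:linear}, $\sup_{\ca K'}e_j\le\eps$ for large $j$. Then~\eqref{eq:prop} gives $m^t_{j+1}\le\eps2^{-2^j}+\max\{m_j^{t+1},s_j\}$. Using this $N$ times,
\[
\sup_{\ca K}e_{j+N}\le s_j+N\eps2^{-2^j}\le\frac{r^2}q\,2^{-2^{j-j_0}}+N\eps2^{-2^j}.
\]
This is the claim, with $\theta=2^{-2^{-j_0-N}}$.
\end{proof}

\section{Comments on the Global Assumptions}
With a single player, detectability and a stabilizing initial policy suffice for global convergence of policy iteration~\cite{GLP22}. One might hope that Assumption~\ref{as:reg} likewise suffices for games. It does not.

\begin{proposition}\label{prop:counter}
Let $n=1$, $\ca U=\R$, $\ca W=[-1,1]$, and
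\[
f=10(x+u)w,\qquad c=x^2+100u^2-(1+100x^2)w^2,\qquad\pi_0(x)=-x.
\]
Then $\pi_0$ is admissible, Assumption~\ref{as:reg} holds, and $V_*=x^2$. Yet every run of Algorithm~\ref{alg:1} or~\ref{alg:2} satisfies $V_j(x)\ge26x^2$ for all $j$ and all $|x|\ge1$.
\end{proposition}
\begin{proof}
At $u=0$ we have $c+f^2=x^2-w^2$, while $Q_V(x,u)\ge x^2+100u^2$ for every $V\ge0$. So $V_*=x^2$, and equilibrium plays have $u_t=w_t=0$ and $x_1=0$. The linearized game has $f_1=0$ and $c_2=x^2+100u^2-w^2$, and is regular. The function $\bar V=102x^2$ satisfies~\eqref{eq:adm} and Assumption~\ref{as:reg}(c).

We show by induction that $|\pi_j(x)|\ge|x|/2$ for $|x|\ge1$, which implies $V_j(x)\ge26x^2$ there. This holds for $j=0$. Suppose it holds for $j$, and let $|x|\ge1$ and $|u|<|x|/2$. The reply $w=1$ gives $|f|\ge5|x|$, so
\[
Q_j(x,u)\ge-100x^2+26\cdot25x^2>\bar V(x)\ge V_j(x).
\]
By~\eqref{eq:step}, no such $u$ can be $\pi_{j+1}(x)$.
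\end{proof}

In this example the dynamics are affine in $(x,u)$ and the cost is strongly convex in $u$. The only part of Assumption~\ref{as:convex} that fails is convexity in the state.

\section{Switching the Leader}\label{sec:switch}
To let the maximizer lead, negate the cost and exchange the names of the players. In an LQ game this turns condition (a1) of~\cite{BRM19} into regularity. Regularity places no sign condition on $c_2$, so Proposition~\ref{prop:embed}, Corollary~\ref{cor:lq} and Theorem~\ref{thm:quadratic} cover both choices of leader. With the maximizer leading, the initial condition reads $X_0\preceq X_*$ in the original signs.

This ordering is used in the proofs of~\cite{BRM19}, and it does not follow from solvability of the follower's Riccati equation. In the notation of that paper, take the scalar game with $A=Q=0$, $B_1=R_1=R_2=1$ and $B_2=3$. It satisfies (a1) with $X_*=0$. For $L_0=1$, the follower's equation is $X=-1+9X/(1+X)$. Its solution $X_0=(7+3\sqrt5)/2$ is stabilizing and exceeds $X_*$. No ascent method can reach the equilibrium from there. The ordering in Corollary~\ref{cor:lq} is therefore necessary for monotone convergence.

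\section{Concluding Remarks}
The convergence of sequential policy updates does not depend on quadratic value functions. It follows from convexity of the game in the state and the leader's action, or from a stabilizing equilibrium whose policy keeps the state bounded. Order two requires regularity only near the origin, because equilibrium plays enter any neighborhood of the origin in boundedly many steps.

Some limitations remain. The follower's response is exact, and policies range over all maps, so we do not treat sampling or function approximation. Outside the LQ case, the explicit gradient step is covered only when it satisfies~\eqref{eq:step}, and the implicit step is covered unconditionally only in the range of Theorem~\ref{thm:convex}. The constants $C_{\ca K}$, $C$, $q$ and $j_0$ in Theorems~\ref{thm:linear} and~\ref{thm:quadratic} are not explicit.

\appendix
\section{Proof of Lemma~\ref{lem:ift}}\label{app:ift}
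On any bounded set of $\zeta$, the maps $f^r$ and $c^r$ are jointly holomorphic in $(r,\zeta)$ for small $r$. Near the base point, $f^r(x,\pi(x),\omega(x))$ lies in a fixed ball $\rho'\Omega$ with $\rho'<1$. On a slightly larger ball, Cauchy's estimates bound each derivative of $V$ by a multiple of $\|V\|$. The maps $\mathsf B,\mathsf N_u,\mathsf N_w$ are affine in $V$, so Taylor's formula in the other variables shows that they are smooth maps into $\ca H,\ca P_m,\ca P_p$. By the chain rule,
\begin{equation}\label{eq:env}
D_\pi\mathsf B[\dot\pi]=\mathsf N_u^\top\dot\pi,\qquad D_\omega\mathsf B[\dot\omega]=\mathsf N_w^\top\dot\omega.
\end{equation}

At the base point, $\mathsf B=\mathsf N_w=0$ and $D_V\mathsf B[\dot V]=\dot V\circ A_c-\dot V$. This operator is invertible, because $\|\dot V\circ A_c\|\le\|A_c\|^2\|\dot V\|$ by~\eqref{eq:schwarz}. Also $D_\omega\mathsf N_w$ is multiplication by $-2E'$. By~\eqref{eq:env}, the derivative of $(\mathsf B,\mathsf N_w)$ in $(V,\omega)$ is block triangular with invertible diagonal blocks. The implicit function theorem gives (a).

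If $(X,K)=(X_*,K_*)$, then also $\mathsf N_u=0$ at the base point. The derivative of $(\mathsf N_u,\mathsf N_w)$ in $(\pi,\omega)$ is multiplication by a constant matrix congruent to $\operatorname{diag}(2O,-2E)$. This gives $\mathsf G$. The derivative of $(\mathsf B,\mathsf N_u,\mathsf N_w)$ in $(V,\pi,\omega)$ is again block triangular and invertible. So the three equations have a smooth curve of solutions $(\hat V^r,\hat\pi^r,\hat\omega^r)$.

By uniqueness, $\mathsf G(r,\hat V^r)=\hat\pi^r$ and $\mathsf V(r,\hat\pi^r)=\hat V^r$. Differentiate $\mathsf B=0$ with respect to $\pi$ along the solution of (a), at $\pi=\hat\pi^r$. Both terms in~\eqref{eq:env} vanish there, and $D_V\mathsf B$ is invertible for small $r$. Hence $D_\pi\mathsf V(r,\hat\pi^r)=0$. Thus $\hat V^r$ is a fixed point of $\mathsf F_r$ at which the derivative vanishes. The second derivative of $\mathsf F_r$ is bounded for $(r,V)$ near $(0,\hat V^0)$, so Taylor's formula gives (b).\qed

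\section{Proof of Lemma~\ref{lem:germ}}\label{app:germ}
The main point is that the follower gains nothing by leaving a neighborhood of the origin.

\begin{proposition}\label{prop:germ}
Let $\pi$ be analytic near $0$, with $V_\pi\le\bar V$ and $K=D\pi(0)$. Suppose that $V_\pi\le|x|_S^2$ near $0$ and that $\Phi_{S,K}$ is negative definite. Then $V_\pi$ is analytic near $0$, and $\frac12\nabla^2V_\pi(0)$ is the value matrix of $K$.
\end{proposition}
\begin{proof}
Note that $\pi(0)=0$ by~\eqref{eq:pos}, and that $S\succeq0$. By Lemma~\ref{lem:lq}(a), $K$ has a value matrix $X$, with reply $L$. Since $\pi^r\to K$ in $\ca P_m$, Lemma~\ref{lem:ift}(a) applies to $(r,\pi^r)$ for small $r>0$. The quadratic term of the resulting $V$ and the linear term of $\omega$ solve the same equations at $(0,K)$, and they are close to $(|\cdot|_X^2,L)$. By uniqueness they equal this pair.

Undoing the scaling, we obtain analytic functions $\tilde V=|x|_X^2+O(|x|^3)$ and $\omega=Lx+O(|x|^2)$. As $c+\tilde V\circ f$ is strictly concave in $w$ near the origin,
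\begin{equation}\label{eq:germ}
c(x,\pi(x),w)+\tilde V(x^+)\le\tilde V(x),\qquad x^+=f(x,\pi(x),w),
\end{equation}
for small $(x,w)$, with equality at $w=\omega(x)$. The reply $\omega$ sends small states to $0$ at total cost $\tilde V(x_0)$. Hence $V_\pi\ge\tilde V$ near $0$.

For the converse, choose $a,s,C>0$ such that, for $|x|\le a$ and relevant $w$, inequality~\eqref{eq:germ} holds and
\[
|x^+|\le C|x|,\qquad V_\pi(x^+)\le|x^+|_S^2,\qquad c(x,\pi(x),w)+|x^+|_S^2\le|x|_S^2-2s|x|^2.
\]
Fix $\eps\in(0,s]$. Let the follower choose relevant replies, with $w_t=0$ if $x_t=0$, such that
\begin{equation}\label{eq:near}
c(x_t,\pi(x_t),w_t)+V_\pi(x_{t+1})\ge V_\pi(x_t)-\eps|x_t|^2.
\end{equation}
Put $d=|x|_S^2-V_\pi$. As long as $|x_t|\le a$, we have $0\le d(x_{t+1})\le d(x_t)-s|x_t|^2$. Thus $s\sum_{i\le t}|x_i|^2\le\|S\||x_0|^2$, and $|x_{t+1}|\le C\sqrt{\|S\|/s}\,|x_0|$.

For $x_0$ in a small ball that does not depend on $\eps$, the play therefore stays in $\{|x|\le a\}$ and tends to $0$. Summing~\eqref{eq:near} and~\eqref{eq:germ} along it gives $V_\pi(x_0)\le\tilde V(x_0)+\eps\|S\||x_0|^2/s$. Let $\eps\to0$.
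\end{proof}

We now show by induction that $\pi_j$ and $V_j$ are analytic near $0$, and that $X_j=\frac12\nabla^2V_j(0)$ is the value matrix of $K_j=D\pi_j(0)$.

For $j=0$, the second-order terms of~\eqref{eq:adm} give $\Phi_{\bar X,K_0}(x,w)\le-\sigma|x|^2$. Assumption~\ref{as:reg}(c) gives $\Phi_{\bar X,K_0}(0,w)<0$ for $w\ne0$. So $\Phi_{\bar X,K_0}$ is negative definite, and Proposition~\ref{prop:germ} applies with $S=\bar X+\eps I$ for small $\eps>0$.

Assume the claim for $j$. Since $X_*\preceq X_j\preceq\bar X$, the analytic function $c+V_j\circ f$ has a negative definite Hessian in $w$ near the origin. Relevant replies are $O(|x|+|u|)$. For small $(x,u)$, the supremum defining $Q_j$ is therefore attained at the nearby critical point, and $Q_j$ is analytic with quadratic part $q_{X_j}$.

The Hessian of $Q_j$ in $u$ is positive definite near the origin, and actions with $Q_j(x,u)\le V_j(x)$ are $O(|x|)$. For small $x$, the global minimizer $\pi_{j+1}(x)$ thus exists, is unique, and is analytic in $x$. Its linear part $K_{j+1}x$ is the unique minimizer of $q_{X_j}(x,\cdot)$. Lemma~\ref{lem:lq}(b) provides $S\succ X_j$ with $\Phi_{S,K_{j+1}}$ negative definite. Since $V_{j+1}\le V_j\le|x|_S^2$ near $0$, Proposition~\ref{prop:germ} completes the induction.\qed

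\end{document}
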